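# A conditional lower bound and a dichotomy for metric maximum clustering with given large cluster sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The METRIC MAXIMUM CLUSTERING PROBLEM WITH GIVEN CLUSTER SIZES asks for disjoint clusters of sizes $c_1\ge\dots\ge c_p$ in an $n$-point metric, with the largest possible sum of distances inside clusters. Hassin and Rubinstein obtained a ratio that tends to $1/2$ as the clusters grow. Assuming a nonuniform version of the Strongish Planted Clique Hypothesis, we determine the large sizes for which this ratio can be improved. On any family of size vectors whose smallest cluster size tends to infinity, a constant ratio above $1/2$ is attainable in randomized polynomial time if and only if $c_1\ge n/2^{O(\sqrt{\log n})}$. Under the same hypothesis, for partitions into $p$ clusters of size $k$, both large, the time needed to exceed $1/2$ by a small constant is $p^{\Theta(\min\{k,\log p\})}$, up to a polynomial in $n$.

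*Keywords:* Hardness of approximation; Approximation algorithms; Maximum weight clustering

## 1. Introduction

In this paper we prove lower bounds for the METRIC MAXIMUM CLUSTERING PROBLEM WITH GIVEN CLUSTER SIZES. An instance is a set $V$ of $n$ vertices, nonnegative edge weights $w(u,v)$ obeying the triangle inequality, and positive integers $c_1\ge\dots\ge c_p$ whose sum is at most $n$. A solution consists of disjoint clusters of these sizes. Its weight, to be maximized, is the total weight of the edges inside clusters. We call $(n;c_1,\dots,c_p)$ the *size vector* and write $k=c_p$.

Hassin and Rubinstein obtained the ratio $1/(2\sqrt2)$ in [9], an asymptotic ratio of $0.375$ for large clusters in [10], and the ratio $\frac12-\frac3k$ in [11]. Chen, Tanahashi and Sekiyama [6] improved the last bound to $\frac12-\frac2k+\frac1{k(k-1)}$. For partitions into equal clusters the asymptotic ratio $\frac12$ goes back to Feo and Khellaf [8].

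For a single cluster, $\frac12$ is optimal in polynomial time if planted cliques are hard to detect [5]. Abboud et al. [1] give a quasi-polynomial approximation scheme for that case, and a conditional $n^{\Omega(\log n)}$ lower bound on the time needed to exceed $\frac12$. These reductions choose the cluster size themselves, and their solutions leave almost all vertices unused. They do not apply to a prescribed size vector, such as a partition into equal clusters.

We prove a conditional lower bound that applies to each size vector separately. Let
$$m=\sum_i c_i,\qquad Q=\sum_i c_i^2,\qquad h=\frac Qm,\qquad D=\frac n{c_1}.$$
Thus $h$ is the mean size of the cluster containing a random clustered vertex. Note that $k\le h\le c_1$ and $h\ge n/D^2$. Logarithms are binary unless written $\ln$. We use two hypotheses.

**(PC)** There are constants $\kappa\in(0,\frac12)$ and $\sigma>0$ such that, for all large $N$, no randomized circuit of size $N^{\sigma\log N}$ accepts the random graph $G(N,\frac12)$ with probability at most $\frac13$, and accepts it with probability at least $\frac23$ after a clique is planted on $\lceil N^\kappa\rceil$ random vertices.

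**(SAT)** For every $\beta>0$ and all large $s$, no randomized circuit of size $2^{s^{1-\beta}}$ decides satisfiability of 3-CNF formulas with $s$ clauses with bounded error.

These are circuit versions of the Strongish Planted Clique Hypothesis [16] and the Almost-Exponential Time Hypothesis [15]. We use circuits, and all large input lengths, because our families of size vectors are arbitrary. The results are as follows.

- Under (PC), if $h$ and $D$ exceed a constant depending on $\varepsilon$, then the ratio $\frac12+\varepsilon$ requires circuits of size $D^{\Omega(\min\{h,\log D\})}-n^{O(1)}$, even for weights 1 and 2 (Theorem 1).
- Under (SAT), for every fixed $\beta>0$, this ratio is unattainable in polynomial time on any infinite family of size vectors with $h,D\ge n^\beta$ (Theorem 2).
- If $h$ exceeds an absolute constant, then a randomized algorithm attains a constant ratio above $\frac12$, for all metrics, in time $(2D)^{O(\min\{c_1,\log 2D\})}n^{O(1)}$ (Theorem 3).

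The exponents in the first and third results match when $h\ge\log D$, and also when the clusters are equal. Together these results give the dichotomy stated in the abstract (Corollary 1). So while the guarantee of [11] depends on the smallest cluster, the possibility of improving its limit depends, under (PC), on the largest. For example, the ratio of Feo and Khellaf can be improved for partitions into $2^{\sqrt{\log n}}$ clusters. Under (PC) it cannot be improved for $n^{0.01}$ clusters, or for clusters of size $\log\log n$.

For a vertex set $X$ in a graph, $e(X)$ denotes the number of edges inside $X$. A graph is *$(\varepsilon,r)$-sparse* if $e(X)\le\varepsilon|X|^2+r|X|$ for every $X$. We always take $\varepsilon\le\frac12$ and $r\ge1$. Disjoint unions preserve this property. The graph $F[b]$ is obtained from $F$ by replacing each vertex by a clique of $b$ *twins*, and each edge by a complete bipartite graph. We will need two facts on sparse graphs.

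**Lemma 1.** *If $F$ is $(\varepsilon,r)$-sparse, then $F[b]$ is $(\varepsilon,3rb)$-sparse.*

**Proof.** Number each set of twins by $1,\dots,b$, independently at random. Given $X$, let $X_a$ consist of its vertices with number $a$. Each $X_a$ induces a copy of a subgraph of $F$. Two non-twins receive the same number with probability $1/b$. Hence the number $e'$ of edges between non-twins in $X$ satisfies
$$\frac{e'}b\le \mathrm E\sum_a\big(\varepsilon|X_a|^2+r|X_a|\big)\le\varepsilon\Big(|X|+\frac{|X|^2}b\Big)+r|X|.$$
At most $b|X|/2$ further edges join twins. $\square$

The next lemma turns one hidden clique into a partition of all the vertices into cliques. Placing copies of a graph on a hypergraph of large girth is an old device [17]. Here the copies are shifted so that their hidden cliques cover each vertex exactly once. When the vertices of a graph are divided into parts, a *transversal clique* is a clique with one vertex in each part.

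**Lemma 2.** *Let $H$ have $M$ vertices divided into $K$ equal parts, where $M$ and $K$ are powers of 2. In polynomial time one can construct a graph $H^*$ on $M^5$ vertices such that:*

*(a) if $H$ has a transversal clique, then the vertices of $H^*$ can be partitioned into $K$-cliques;*

*(b) if $H$ is $(\varepsilon,r)$-sparse, then $H^*$ is $(5\varepsilon,r/\varepsilon^2)$-sparse.*

**Proof.** Lazebnik and Ustimenko [13] give an explicit bipartite graph of girth at least 10 whose sides, the *points* and the *lines*, are copies of $\mathbb F_M^5$. Every vertex in it has exactly one neighbor with any prescribed first coordinate [14, Theorem 1].

Identify $V(H)$ with $\mathbb F_M$ so that the parts are the cosets of an additive subgroup $A$. Keep only the lines $l$ with $l_1\in A$. The *role* of a point $x$ on a line $l$ is $x_1+l_1$. Each vertex of $H$ is the role of exactly one point of $l$. The vertices of $H^*$ are the points. Two points are adjacent if they lie on a common line and their roles on it are adjacent in $H$.

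Suppose that $T$ is a transversal clique. On each line, the points with roles in $T$ form a $K$-clique. A point $x$ takes each role in $x_1+A$ exactly once, and exactly one of these roles belongs to $T$. This proves (a).

For (b), fix a set $X$ of points and let $s=r/\varepsilon$. Call a line *long* if it contains at least $s$ points of $X$, and *short* otherwise. A long line with $a$ points of $X$ contributes at most $2\varepsilon a^2\le4\varepsilon a(a-1)$ edges. Two points share at most one line, so the long lines contribute at most $4\varepsilon|X|^2$ edges.

Consider the graph on $X$ formed by the edges on short lines. By the girth condition, two points are joined by at most one path of length at most 4 in the incidence graph. Therefore their common neighbors either all lie on one short line through both points, or number at most one. In either case there are at most $s$ of them. Counting paths with two edges, the average degree $d$ satisfies $d(d-1)\le s|X|$. Thus
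$$d\le1+\sqrt{s|X|}\le1+\varepsilon|X|+\frac s{4\varepsilon},$$
and the short lines contribute at most $\varepsilon|X|^2+(r/\varepsilon^2)|X|$ edges. $\square$

## 2. The lower bound

The main step is to fit a hard graph to an arbitrary size vector. Large clusters need copies of $F[b]$ with large $b$, but these contain many small cliques that small clusters could exploit. We use a different $b$ for each scale. Condition (iii) below controls the one range of sizes that can still profit. Let $P=\sum_i\binom{c_i}2$, and let $opt$ denote the optimal weight.

**Lemma 3.** *Let $\varepsilon\le\frac1{10}$. Suppose that a size vector and numbers $L,K,r$ satisfy*

*(i) $L\le\varepsilon D/2$;*

*(ii) $3r\le\min\{\varepsilon h,\ \varepsilon^2\sqrt K\}$;*

*(iii) the sum of $c_i^2$ over the indices with $\sqrt K<c_1/c_i<L/\varepsilon$ is at most $\varepsilon Q$.*

*Given a graph $F$ on $L$ vertices, one can construct in time $n^{O(1)}$ an instance with this size vector and weights 1 and 2, such that:*

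*(a) if the vertices of $F$ can be partitioned into $K$-cliques, then $opt\ge(2-7\varepsilon)P$;*

*(b) if $F$ is $(\varepsilon,r)$-sparse, then $opt\le(1+20\varepsilon)P$.*

**Proof.** Let $b_i$ be the least of $1,2,4,\dots$ with $c_i\le\varepsilon Kb_i$. Then
$$b_i>1\quad\text{implies}\quad b_i<\frac{2c_i}{\varepsilon K}.\tag{1}$$
In particular, $b_1\le c_1$ by (ii). Let $m_b$ be the total size of the clusters with $b_i=b$. For each $b$, take $\lceil(1-\varepsilon)m_b/(bL)\rceil$ disjoint copies of $F[b]$, and say that their vertices have *type* $b$. The total number of vertices is at most $(1-\varepsilon)m+2c_1L$, which is at most $n$ by (i). Add isolated vertices to obtain a graph $G$ on $n$ vertices.

Give weight 2 to the edges of $G$ and weight 1 to all other pairs. This is a metric, and clusters $C_1,\dots,C_p$ have weight $P+\sum_ie(C_i)$. By (ii), $m\le\varepsilon Q$, so that $(1-\varepsilon)Q/2\le P\le Q/2$.

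(a) The vertices of type $b$ can be partitioned into cliques of size $Kb$. Regard these as bins, and pack into them, one bin at a time, items of sizes $c_i'=\lfloor(1-2\varepsilon)c_i\rfloor$ for the indices with $b_i=b$. A bin is closed only when the next item does not fit, and then more than a $1-\varepsilon$ fraction of it is full. Since $(1-\varepsilon)^2m_b\ge(1-2\varepsilon)m_b$, all the items are packed. Extend the resulting disjoint cliques arbitrarily to clusters. Their weight is at least
$$P+\sum_i\binom{c_i'}2\ge P+\frac{(1-4\varepsilon)Q-3m}2\ge(2-7\varepsilon)P.$$

(b) Consider any solution. For a clustered vertex $u$, let $c(u)$ be the size of its cluster, so that $\sum_uc(u)=Q$. Let $b(u)$ be its type, with $b(u)=0$ for the added vertices. Let $X$ be the set of vertices of type $b$ in $C_i$. By Lemma 1 and the trivial bound $e(X)\le c_i|X|$, we have $e(X)\le\varepsilon|X|^2+\min\{3rb,c_i\}|X|$. Therefore,
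$$\sum_ie(C_i)\le\varepsilon Q+\sum_{u\text{ clustered}}\min\{3rb(u),c(u)\}.\tag{2}$$

The vertices of type 1 contribute at most $3rm\le\varepsilon Q$ to the last sum. For each $b>1$, divide the vertices of type $b$ into at most $m_b$ *regular* vertices and at most $bL$ *spare* ones. By (1) and (ii), the regular vertices contribute at most
$$\sum_{i:\,b_i>1}3rb_ic_i\le\frac{6r}{\varepsilon K}\,Q\le2\varepsilon Q.$$
There are at most $2c_1L$ spare vertices, and they are of three kinds.

- Those with $c(u)\le\varepsilon c_1/L$ contribute at most $2\varepsilon c_1^2\le2\varepsilon Q$.
- Those with $c(u)\ge c_1/\sqrt K$ satisfy $3rb(u)\le6rc_1/(\varepsilon K)\le2\varepsilon c(u)$. They contribute at most $2\varepsilon Q$.
- The others lie in the clusters described in (iii), and contribute at most $\varepsilon Q$.

Thus (2) is at most $9\varepsilon Q\le20\varepsilon P$. $\square$

The hard graphs come from the randomized product of Berman and Schnitger [4]. The next lemma adapts its analysis by Manurangsi, Rubinstein and Schramm [16] to our range of parameters. We only use the existence of a clique of size $N^\kappa$, so we may decrease $\kappa$ and assume that $1/\kappa$ is an integer.

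**Lemma 4.** *Fix $\eta\in(0,\frac14]$. Let $\nu,z$ be integers with $\sqrt{2/\eta}\le z\le\nu$, and let $N=2^\nu$ and $K=N^z$. From a graph $G_0$ on $N$ vertices one can construct, in randomized time $K^{O(1)}$, a graph $H$ with $K$ equal parts, whose order is a power of 2 not exceeding $K^{4/\kappa}$. With probability tending to 1 as $\nu\to\infty$:*

*(a) if $G_0$ has a clique of size at least $N^\kappa$, then $H$ has a transversal clique;*

*(b) if $G_0$ is drawn from $G(N,\frac12)$, then $H$ is $(2\eta,\,3\nu/(\eta z))$-sparse.*

**Proof.** Let $q=4z/\kappa$ and $M=N^{q-2z}$. The vertices of $H$ are $M$ independent uniform $q$-tuples of vertices of $G_0$, divided in advance into $K$ equal parts. Two of them are adjacent if their entries together form a clique.

In case (a), a tuple lies inside the clique with probability at least $N^{4z-q}$, and each part has $N^{q-3z}$ tuples. The probability that some part has no such tuple is at most $Ke^{-K}$.

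For (b), let $r=\lceil2\nu/(\eta z)\rceil\le3\nu/(\eta z)$. For $1\le s\le r$ and large $\nu$, the probability that some $s$ tuples have at most $zs$ distinct entries is at most
$$M^sN^{zs}\Big(\frac{zs}N\Big)^{qs}\le\big(N^{-z}(zr)^q\big)^s\le N^{-zs/2}.$$
These bounds sum to $o(1)$. If none of these events occurs, then by Hall's theorem any $r$ tuples contain pairwise disjoint sets of $z$ entries each.

If these tuples span at least $\eta r^2$ edges, then $G_0$ has $r$ disjoint $z$-sets among which at least $\eta r^2$ pairs are completely joined. The probability that such sets exist is at most
$$N^{zr}\,2^{r^2/2}\,2^{-\eta r^2z^2}\le2^{-\eta r^2z^2/4}=o(1).$$
The inequality uses $\nu\le\eta rz/2$ and $\eta z^2\ge2$. So we may assume that every $r$ vertices of $H$ span fewer than $\eta r^2$ edges. Averaging over $r$-subsets gives $e(X)\le2\eta|X|^2$ when $|X|\ge r$. For smaller sets, $e(X)\le r|X|$. $\square$

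**Theorem 1.** *Assume (PC). For every $\varepsilon_0\in(0,\frac12]$ there are $a>0$ and $h_0$ with the following property. Fix any size vector with $h,D\ge h_0$. Every randomized circuit with expected approximation ratio $\frac12+\varepsilon_0$ on the instances with this size vector and weights 1 and 2 has size at least*
$$D^{\,a\min\{h,\log D\}}-n^{O(1)}.$$

**Proof.** Let $\varepsilon=\varepsilon_0/30$, and let $h_0$ be sufficiently large. Define $\Lambda_j=(\kappa/100)^j\log D$. The intervals $(\Lambda_j/4,\Lambda_{j-1}/4)$, $j=1,\dots,\lceil1/\varepsilon\rceil$, are disjoint. Hence for one of these values $\Lambda=\Lambda_j$,
$$\sum\Big\{c_i^2:\ \frac\Lambda4<\log\frac{c_1}{c_i}<\frac{25\Lambda}\kappa\Big\}\le\varepsilon Q.\tag{3}$$
For a large constant $A=A(\varepsilon)$, set
$$\mu=\min\{h,\Lambda\},\qquad z=\big\lceil A\sqrt{\Lambda/\mu}\,\big\rceil,\qquad\nu=\lfloor\Lambda/z\rfloor.$$
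Since $h_0$ is large, $\mu\ge8A^2$, and
$$\frac\Lambda2\le\nu z\le\Lambda,\qquad1\le\frac\nu z\le\frac\mu{A^2},\qquad\nu^2\ge\frac{\Lambda\mu}{16A^2}.\tag{4}$$

Given a graph on $N=2^\nu$ vertices, apply Lemma 4 with $\eta=\varepsilon/10$, and then Lemma 2. We obtain a graph $F$ on $L\le2^{20\Lambda/\kappa}$ vertices. With high probability it can be partitioned into $K$-cliques in the planted case, where $K=2^{\nu z}$, and it is $(\varepsilon,r)$-sparse in the random case, where $r=O(\nu/(\varepsilon^3z))$.

We check the conditions of Lemma 3. Condition (i) holds because $L\le D^{1/5}$. By (4), a sufficiently large $A$ gives $3r\le\varepsilon\mu$. Together with $\sqrt K\ge2^{\Lambda/4}$ this gives (ii). Condition (iii) follows from (3).

Run the approximation circuit $O(1/\varepsilon_0)$ times on the instance of Lemma 3. With probability at least $0.9$, the best solution has weight at least $\frac12(1+\varepsilon_0)\,opt$. Since
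$$\tfrac12(1+\varepsilon_0)(2-7\varepsilon)>1+20\varepsilon,$$
comparing this weight with $(1+20\varepsilon)P$ distinguishes the planted case from the random one. The reduction has size $n^{O(1)}$. By (PC), the total size exceeds $2^{\sigma\nu^2}$, and by (4), $\nu^2=\Omega(\min\{h,\log D\}\log D)$. $\square$

For a narrower range of sizes, a worst-case hypothesis suffices.

**Theorem 2.** *Assume (SAT), and fix $\varepsilon_0,\beta>0$. On any infinite family of size vectors with $h,D\ge n^\beta$, no randomized polynomial-time algorithm has ratio $\frac12+\varepsilon_0$, even for weights 1 and 2.*

**Proof.** We may assume $\varepsilon_0\le\frac12$. Let $\varepsilon=\varepsilon_0/30$, $J=\lceil1/\varepsilon\rceil$ and $\alpha=3^{-J}/5$. Take a vector of the family with $n$ large, and a formula with $s=\lceil(\log n)^{1+\alpha/2}\rceil$ clauses.

Dinur's theorem [7] gives a 3-CNF formula with $s^{1+o(1)}$ variables, each occurring a bounded number of times. It is satisfiable if the original formula is, and otherwise every assignment violates a constant fraction of its clauses. By taking disjoint copies, we make its number $\nu$ of variables $\Theta((\log n)^{1+\alpha})$.

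For such a formula and $\nu^{4/5}\le\ell\le\nu/2$, Manurangsi [15, Section 3, Eq. (1) and Lemma 9] defines a graph on its $2^\ell B$ partial assignments to $\ell$ variables, where $B=\binom\nu\ell$. Adjacency can be tested in polynomial time. In the satisfiable case the graph has a $B$-clique. Otherwise, for every $t$, at most $2^{4\nu}(2^{-\lambda\ell^2/\nu}B)^{2t}$ ordered pairs of $t$-tuples of vertices are completely joined. Here $\lambda>0$ is a constant.

Let $\ell=\lceil\nu^{1-3^j\alpha}\rceil$, with $j\in\{1,\dots,J\}$ to be chosen. Let $K=2^{\lfloor\lambda\ell^2/(4\nu)\rfloor}$ and $t=\lceil2\nu/\log K\rceil$. Form $H$ from $2^\ell K^2$ independent uniform samples of vertices, divided into $K$ equal parts.

In the satisfiable case, every part meets the clique and the first such samples in the parts are distinct, except with probability at most $Ke^{-K}+K^2/B=o(1)$. So $H$ has a transversal clique. In the other case, the expected number of copies of $K_{t,t}$ in $H$ is at most $2^{4\nu}K^{-4t}=o(1)$. A $K_{t,t}$-free graph on $x$ vertices has at most $x^{2-1/t}+tx$ edges [12], so with high probability $H$ is $(\varepsilon/5,2^{O(t)})$-sparse.

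Apply Lemma 2. The resulting parameters satisfy
$$\log L=\Theta(\nu^{1-3^j\alpha})=o(\log n),\qquad\log K=\Theta(\nu^{1-2\cdot3^j\alpha})=\Omega(\nu^{3/5}),\qquad\log r=O(\nu^{2/5}).$$
These give (i) and (ii) of Lemma 3. The intervals $(\sqrt K,L/\varepsilon)$ for different $j$ are disjoint, so some $j$ gives (iii). As in Theorem 1, an approximation algorithm now decides the formula. The resulting circuit has size $n^{O(1)}=2^{O(s^{1/(1+\alpha/2)})}$, contradicting (SAT). $\square$

## 3. The algorithm

We now show that the exponent in Theorem 1 has the right order when $h\ge\log D$ or the clusters are equal. We make no attempt to optimize the gain over $\frac12$. Let $\theta$ be a sufficiently small absolute constant, let $\varepsilon=\theta^3$, and assume $h\ge\varepsilon^{-2}$. The constants in error terms such as $O(\varepsilon)$ do not depend on $\theta$. Those in running times may.

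Let $W$ be the weight matrix, with zero diagonal. For a nonnegative vector $y$ indexed by $V$, write $|y|=\sum_uy(u)$ and $f(y)=y^TWy$. Thus $f(1_C)$ is twice the weight of a cluster $C$. Let $\rho_y=Wy/|y|$ be the vector of average distances to $y$. By the triangle inequality,
$$w(u,v)\le\rho_y(u)+\rho_y(v).\tag{5}$$
If $Y$ is a random nonnegative vector with constant $|Y|$ and mean $z$, then (5) for $\rho_z$ gives $f(Y)\le2Y^TWz$. Therefore,
$$f(z)\ge\tfrac12\,\mathrm Ef(Y).\tag{6}$$

We first *discard* the clusters with $c_i<\varepsilon h$. For $a=0,1,\dots$, *class* $a$ consists of the remaining clusters with $(1-\varepsilon)^{a+1}c_1<c_i\le(1-\varepsilon)^ac_1$. A class and its clusters are *heavy* if their total size is at least $c_1/\varepsilon^4$, and *light* otherwise. We also discard the light classes with $(1-\varepsilon)^a\le\varepsilon^6$. Only a bounded number of light clusters are retained. Discarded clusters will be filled arbitrarily at the end. Let $O_1,\dots,O_p$ be an optimal solution.

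**Lemma 5.** *The clusters $O_i$ with discarded indices have total weight at most $8\varepsilon\cdot opt$.*

**Proof.** Let $U$ be a vertex set with average edge weight $\delta$. By (5) with $y=1_U$, disjoint clusters of size at most $s$ inside $U$ have total weight at most $s|U|\delta$.

First take $U=\bigcup_iO_i$. A random partition of $U$ shows that $opt\ge P\delta\ge Q\delta/4$. So the clusters smaller than $\varepsilon h$ weigh at most $\varepsilon hm\delta\le4\varepsilon\cdot opt$.

The optimal clusters of a light class $a$ lie in a set $U$ with $c_1\le|U|\le c_1/\varepsilon^4$. A random $c_1$-subset of $U$ shows that $opt\ge c_1^2\delta/4$. So these clusters weigh at most $4(1-\varepsilon)^a\varepsilon^{-4}opt$. The sum over the discarded classes is at most $4\varepsilon\cdot opt$. $\square$

A *fractional solution* consists of vectors $x_i\ge0$, one for each retained cluster, with $|x_i|\le c_i$ and $\sum_ix_i\le1$ coordinatewise. Its *value* is $\sum_if(x_i)$. We round it by the pipage method [2].

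**Lemma 6.** *A fractional solution of value $S$ can be converted in polynomial time into clusters of weight at least $(1-2\varepsilon)S/2$.*

**Proof.** Increase the vectors until $|x_i|=c_i$, and assign the unused capacity to a dummy cluster. Fix $\rho_i=\rho_{x_i}$ for the retained clusters, and define
$$\Psi(x)=\sum_i\Big(f(x_i)-2\sum_u\rho_i(u)\,x_i(u)(1-x_i(u))\Big).$$
Initially $\Psi\ge\sum_i(1-2/c_i)f(x_i)\ge(1-2\varepsilon)S$, since $c_i\ge\varepsilon h\ge1/\varepsilon$.

The nonintegral entries form a bipartite graph between vertices and clusters. All row and column sums are integers, so if this graph has an edge then it has a cycle. Alternately add and subtract $\tau$ along the cycle. An affected vector $x_i$ changes by $\tau(1_u-1_v)$ for some $u\ne v$. Its contribution to the coefficient of $\tau^2$ in $\Psi$ is $2(\rho_i(u)+\rho_i(v)-w(u,v))$, which is nonnegative by (5). Hence we can move in one of the two directions until another entry becomes integral, without decreasing $\Psi$. At the end, $\Psi$ is twice the weight of the clusters. $\square$

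Next we replace $f$ by concave lower bounds, using the sampling idea of Arora, Karger and Karpinski [3]. For a cluster size $c$ and a vector $g$, called a *template*, let
$$\Phi_g(y)=g\cdot y+\big(\text{the sum of the $c$ smallest entries of }Wy-g\big).$$
If $y\in[0,1]^V$ and $|y|=c$, then $\Phi_g(y)\le g\cdot y+y\cdot(Wy-g)=f(y)$.

**Lemma 7.** *One can generate for each retained cluster $i$ a list of $(2D)^{O(\min\{c_1,\log2D\})}\log n$ templates, such that with probability at least $1-\varepsilon$ every list contains a template $g$ with $\Phi_g(1_{O_i})\ge(1-10\varepsilon)f(1_{O_i})$.*

**Proof.** Write $O=O_i$ and $c=c_i$. If $c_1\le\log D$, then $n\le D^2$, and we list all vectors $W1_X$ with $|X|=c$. The choice $X=O$ gives $\Phi_g(1_O)=f(1_O)$.

Otherwise, let $t=\lceil2\varepsilon^{-4}\ln(4D^2/\varepsilon^3)\rceil$. A random tuple $T\in V^t$ defines the template $g=(1-2\varepsilon)c\,\rho_T$, where $\rho_T(u)$ is the average distance from $u$ to the entries of $T$.

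Let $\delta=f(1_O)/c^2$ and $\rho=\rho_{1_O}$, and let $O'=\{v\in O:\rho(v)\le\delta/\varepsilon\}$. By Markov's inequality $|O'|\ge(1-\varepsilon)c$, and by (5) the diameter of $O'$ is at most $2\delta/\varepsilon$. Let $\rho'=\rho_{1_{O'}}$ and $B=\sum_{v\in O\setminus O'}\rho'(v)$. Since $|w(u,v)-\rho'(v)|\le\rho'(u)$, every $u\in V$ satisfies
$$(1-2\varepsilon)c\rho'(u)\le(W1_O)(u)-B\le c\rho'(u).\tag{7}$$

As $c\ge\varepsilon h\ge\varepsilon n/D^2$, the tuple $T$ lies in $O'$ with probability at least $(\varepsilon/(2D^2))^t$. Condition on this event, and let $\xi=\rho_T-\rho'$. Then $|\xi(u)|\le2\delta/\varepsilon$, and by Hoeffding's inequality
$$\Pr\big(|\xi(u)|>\varepsilon\delta\big)\le2e^{-t\varepsilon^4/2}\le\frac{\varepsilon^2c}{2n}.$$
With probability at least $\frac12$, at most $\varepsilon^2c$ vertices have $|\xi(u)|>\varepsilon\delta$. In that case $\sum_{u\in X}|\xi(u)|\le3\varepsilon c\delta$ for every $c$-set $X$. By (7),
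$$-c|\xi(u)|\le(W1_O-g)(u)-B\le2\varepsilon c\rho'(u)+c|\xi(u)|.$$
Therefore,
$$f(1_O)-\Phi_g(1_O)\le2\varepsilon c\sum_{u\in O}\rho'(u)+6\varepsilon c^2\delta\le10\varepsilon f(1_O).$$
The first inequality holds because its left side is the difference of two sums of $c$ entries of $W1_O-g$, so that $B$ cancels. The second follows from $\rho'\le2\rho$. Drawing $(2D)^{O(\log2D)}\log n$ tuples for each cluster and taking a union bound proves the claim. $\square$

For each choice of one template for every retained light cluster, consider the following program. A light cluster may use only its chosen template, and a heavy cluster may use its whole list.
$$\begin{aligned}\text{maximize}\quad&\sum_{i,g}\lambda_{ig}\Phi_g(y_{ig})\\ \text{subject to}\quad&\lambda_{ig}\ge0,\quad\sum_g\lambda_{ig}=1,\quad y_{ig}\in[0,1]^V,\quad|y_{ig}|=c_i,\quad\sum_{i,g}\lambda_{ig}y_{ig}\le1.\end{aligned}\tag{8}$$
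The sum of the $c$ smallest entries of a vector $v$ is $\max_\tau\big(c\tau-\sum_u(\tau-v(u))_+\big)$. Hence (8) can be written as a linear program in the variables $\lambda_{ig}$ and $\lambda_{ig}y_{ig}$, with auxiliary variables.

Take the best solution over all choices, and let $Y_i$ equal $y_{ig}$ with probability $\lambda_{ig}$. Let $S_{\rm light}$ and $S_{\rm heavy}$ be the sums of $\mathrm Ef(Y_i)$ over the retained light and heavy clusters. If the lists satisfy Lemma 7, then by Lemma 5,
$$S_{\rm light}+S_{\rm heavy}\ge(1-18\varepsilon)\cdot2\,opt.\tag{9}$$
The means $\mathrm EY_i$ form a fractional solution. Since $Y_i$ is constant for light clusters, (6) shows that its value is at least $S_{\rm light}+\frac12S_{\rm heavy}$. The next lemma does better on the heavy clusters.

**Lemma 8.** *From the distributions of the $Y_i$ one can sample, in polynomial time, a fractional solution of expected value at least $\big(\frac{1+\theta^2}2-O(\varepsilon)\big)S_{\rm heavy}$.*

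**Proof.** Independently for each cluster $j$ of a heavy class $a$, choose $i$ uniformly in that class and draw a copy of $Y_i$. Scale it down to a vector $y_j$ with $|y_j|=s_j:=(1-\varepsilon)^{a+1}c_1$. Let $z_j=\mathrm Ey_j$. Then
$$\sum_jz_j\le1,\qquad\sum_j\mathrm Ef(y_j)\ge(1-2\varepsilon)S_{\rm heavy},\qquad z_j(u)\le\frac{2\varepsilon^4s_j}{c_1}.\tag{10}$$
The last inequality holds because the class has at least $c_1/(2\varepsilon^4s_j)$ clusters, all with the same mean.

Define the *load* $\ell=\sum_jy_j+(1-\sum_jz_j)$. Each $\ell(u)$ has mean 1 and is a sum of independent variables in $[0,1]$. Consequently,
$$\mathrm Ee^{\ell(u)}\le e^{e-1}.\tag{11}$$
Set
$$x_j(u)=\theta y_j(u)+z_j(u)\big(1-\theta\ell(u)\big)\quad\text{if }\theta\ell(u)\le1,$$
and $x_j(u)=0$ otherwise. Then $x_j\ge0$ and $\sum_jx_j\le1$. Replace $x_j$ by zero if $|x_j|>(1+3\varepsilon)s_j$. The vectors $x_j/(1+3\varepsilon)$, with zero vectors for the light clusters, form a fractional solution.

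Fix $j$ and vertices $u\ne v$. Write $y,z,s$ for $y_j,z_j,s_j$, and let $\ell'=\ell-y$. Let $\mathcal E$ be the event that
$$z\cdot\ell'\ge(1-2\varepsilon)s,\qquad z\cdot(\theta\ell'-1)_+\le\varepsilon s,\qquad\ell'(u),\ell'(v)\le1/\theta-1.$$
This event is independent of $y$. By (10), $z\cdot\ell'$ has mean at least $(1-\varepsilon)s$ and variance at most
$$\sum_i\mathrm E(z\cdot y_i)^2\le2\varepsilon^4s\sum_iz\cdot z_i\le2\varepsilon^4s^2.$$
By Chebyshev's inequality, the first condition fails with probability at most $2\varepsilon^2$. By (11) and Markov's inequality, the others fail with probability $O(e^{-1/\theta}/\varepsilon)$. Thus $\Pr(\mathcal E)=1-O(\varepsilon^2)$.

On $\mathcal E$, the vector $x_j$ is not replaced by zero, because
$$|x_j|\le\theta s+z\cdot(1-\theta\ell')_+=\theta s+s-\theta z\cdot\ell'+z\cdot(\theta\ell'-1)_+\le(1+3\varepsilon)s.$$
Also, with $A_u=1-\theta\ell'(u)$, on $\mathcal E$ we have
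$$x_j(u)=\theta(1-z(u))\,y(u)+z(u)A_u,$$
and similarly for $v$. By (10), $\mathrm EA_u$ and $\mathrm EA_v$ are $1-\theta+O(\varepsilon)$. The covariance of $\ell'(u)$ and $\ell'(v)$ is at least $-\sum_iz_i(u)z_i(v)\ge-\varepsilon$, so $\mathrm E[A_uA_v]\ge(1-\theta)^2-O(\varepsilon)$. By (11), $A_u$ and $A_v$ have bounded fourth moments. Hence, by the Cauchy–Schwarz inequality, restricting these expectations to $\mathcal E$ changes them by $O(\varepsilon)$.

Expanding the product on $\mathcal E$, and using the independence of $y$ and $\ell'$, gives
$$\mathrm E[x_j(u)x_j(v)]\ge\big(\theta^2-O(\varepsilon)\big)\mathrm E[y(u)y(v)]+\big(2\theta(1-\theta)+(1-\theta)^2-O(\varepsilon)\big)z(u)z(v).$$
Multiply by $w(u,v)$ and sum over all pairs. With (6), this gives
$$\mathrm Ef(x_j)\ge\Big(\theta^2+\frac{1-\theta^2}2-O(\varepsilon)\Big)\mathrm Ef(y_j).$$
The claim follows from (10). $\square$

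Algorithm *Template* is summarized in Fig. 1.

> ***Template***
>
> **input** A metric on $V$, and sizes $c_1\ge\dots\ge c_p$ with $h\ge\varepsilon^{-2}$.
>
> **returns** Disjoint clusters of the given sizes.
>
> **begin**
>
> Determine the discarded, light and heavy clusters.
>
> Generate the lists of templates. [Lemma 7.]
>
> Solve (8) for every choice of templates for the retained light clusters, and keep the best solution.
>
> $x:=$ the fractional solution formed by the means $\mathrm EY_i$.
>
> $x':=$ a fractional solution sampled as in Lemma 8.
>
> Round the better of $x$ and $x'$. [Lemma 6.]
>
> Fill the discarded clusters with unused vertices, and **return** all clusters.
>
> **end** *Template*

Fig. 1. Algorithm *Template*.

**Theorem 3.** *There are absolute constants $\gamma>0$ and $h_1$ such that, for every metric and every size vector with $h\ge h_1$, Algorithm Template has expected ratio at least $\frac12+\gamma$. Its running time is $(2D)^{O(\min\{c_1,\log2D\})}$ times a polynomial in the input length.*

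**Proof.** The time bound follows from Lemma 7, since the number of retained light clusters is bounded.

Let $S=S_{\rm light}+S_{\rm heavy}$. If $S_{\rm light}\ge\theta^2S/2$, then $x$ has value at least $(\frac12+\frac{\theta^2}4)S$. Otherwise $S_{\rm heavy}\ge(1-\theta^2/2)S$, and by Lemma 8 the expected value of $x'$ is at least $(\frac12+\frac{\theta^2}4-O(\theta^3))S$. Inequality (9) holds with probability at least $1-\varepsilon$. With Lemma 6, the expected weight $apx$ of the output therefore satisfies
$$apx\ge\Big(\frac12+\frac{\theta^2}4-O(\theta^3)\Big)opt.$$
For sufficiently small $\theta$ we may take $\gamma=\theta^2/5$ and $h_1=\theta^{-6}$. $\square$

**Corollary 1.** *Assume (PC). Let $\mathcal F$ be an infinite family of size vectors on which $h\to\infty$ as $n\to\infty$; this holds, in particular, if $k\to\infty$. A randomized polynomial-time algorithm with a constant ratio above $\frac12$ exists for $\mathcal F$ if and only if $\log(n/c_1)=O(\sqrt{\log n})$ on $\mathcal F$.*

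**Proof.** If $\log D=O(\sqrt{\log n})$, then the running time in Theorem 3 is polynomial. The finitely many size vectors with $h<h_1$ are handled by enumeration.

Otherwise, take a subsequence on which $\log D/\sqrt{\log n}\to\infty$. If $h\ge\log D$, then $\min\{h,\log D\}\log D=\log^2D$. If $h<\log D$, then $n\le hD^2\le D^3$, and this quantity is at least $\frac13h\log n$. In both cases its ratio to $\log n$ tends to infinity. The lower bound of Theorem 1 is therefore superpolynomial in $n$. $\square$
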